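# Sharp limits on the value of foresight for Maxwell demons with Metropolis dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Maxwell demon that is told about thermal fluctuations in advance can extract more power than one that only measures. We ask how much more, for a particle hopping with Metropolis rates on a finite network of wells. The bath is represented by independent Poisson kicks with exponentially distributed energies, and information is free. If all wells have the same escape rate, perfect foresight multiplies the maximum power by a factor between $e$ and $4e$, and both limits are sharp. If escape rates differ by a factor of at most $R$, we find the exact supremum of the gain for every $R$. Among all networks with $n$ wells, the largest gain is asymptotic to $C_*\sqrt n/\ln n$, with $1.59<C_*<2.45$, and a star is asymptotically best. Finally, incomplete forecasts show a phase transition in the limit of large complete graphs: once more than a critical fraction of the kicks is announced, measuring the particle adds no power. That fraction is at most one half.

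## 1. Introduction

Physics has two famous demons. Laplace's knows the future but only watches. Maxwell's intervenes, drawing work from a single heat bath, but knows only what has already happened. What could a demon with both talents achieve?

The question is raised, in effect, by Bechhoefer's study of hidden Markov models in stochastic thermodynamics [1]. His two-state demon reaches a power of $1/e$ in natural units, as does the continuously adjusted demon of Bauer et al. [2]. He then suggests studying systems that receive outside information about disturbances yet to arrive, and he expects gains like those of a smoother over a filter. The gain for a demon is not calculated there.

The closest later work that we know is by Rupprecht and Vural [3], who schedule a trapdoor when the arrivals of gas molecules are known in advance and find greatly enhanced transport. In probability theory, comparisons between prescient and causal agents are called *prophet inequalities* [4]. Merlis et al. [5] obtain them for Markov decision processes with worst-case reward distributions, where the ratio can grow in proportion to the number of states. A heat bath is more constrained, because Boltzmann statistics fix the distribution of rewards.

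Our goal is to find the largest gain that foresight can bring when the two wells of [1] are replaced by an arbitrary network. We determine it exactly for any bound on the spread of escape rates (Theorem 1) and asymptotically for a given number of wells (Theorem 2). We then show that, on a large complete graph, a partial forecast can make feedback superfluous (Theorem 3).

## 2. Thermal kicks

Set $k_{\rm B}T=1$. A *network* is a connected graph on $n\ge2$ wells, with symmetric rates $k_{xy}\ge0$ and $k_{xx}=0$. The demon sets the energies $U_x$, and the particle hops from $x$ to $y$ at the Metropolis rate

$$k_{xy}\min\{1,e^{-(U_y-U_x)}\}. \tag{1}$$

Two wells with $k_{12}=1$ give the rates used in [1, 2]. We call $d_x=\sum_y k_{xy}$ the *escape rate* of $x$ and write $\rho$ for the largest eigenvalue of $\mathbf K=(k_{xy})$.

To speak of foresight, we need noise whose future does not depend on the demon's actions. We use the usual graphical construction [6]. Each edge $\{x,y\}$ receives *kicks* at the times of an independent Poisson process of rate $k_{xy}$. Each kick carries an independent energy $\xi$, exponentially distributed with mean 1. A particle at $x$ crosses the kicked edge if and only if $U_y-U_x\le\xi$. This rule reproduces (1).

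The demon may change energies instantly and may close an empty well by raising it to $+\infty$. All energies are zero at the initial time and at the final time $t$. By the first law, the extracted work $W_t$ then equals the heat absorbed, which is the sum of $U_y-U_x$ over all hops. As in the power calculation of [1], we do not charge for information.

We compare two kinds of demon:

- *Causal*: the energies at time $s$ depend only on events before $s$ and on independent random numbers. This includes every measurement scheme, filter and memory.
- *Prescient*: the energies may depend on all kicks, past and future.

For each kind, the maximum power is $\limsup_{t\to\infty}t^{-1}\sup\langle W_t\rangle$, with the supremum taken over demons and initial wells. Denote these powers by $\mathcal P_0$ and $\mathcal P_\infty$, respectively. The *gain* is $\mathcal P_\infty/\mathcal P_0$.

For example, take two wells with $k_{12}=1$. A causal demon must choose the height $E$ of the empty well before the kick arrives, and it earns at most $\max_E Ee^{-E}=1/e$ per kick. A prescient demon chooses $E=\xi$ and collects the whole energy of every kick. The gain is exactly $e$. On larger networks, the demon can also plan a route.

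## 3. Causal demons

### 3.1. An upper bound

Assign a number $\psi_x$ to each well. Suppose that the particle is at $x$, and put $\delta=\psi_y-\psi_x$ and $E=U_y-U_x$. A kick on $\{x,y\}$ changes $W+\psi$ by $E+\delta$ with probability $\min\{1,e^{-E}\}$. A causal demon fixes $E$ before seeing the kick, so the mean increase is at most

$$f(\delta)=\max_E\,(E+\delta)\min\{1,e^{-E}\}=\begin{cases}e^{\delta-1},&\delta\le1,\\ \delta,&\delta\ge1.\end{cases} \tag{2}$$

Since $\psi$ is bounded,

$$\mathcal P_0\le\max_x\sum_y k_{xy}f(\psi_y-\psi_x). \tag{3}$$

### 3.2. Lower bounds

Keeping every empty well one unit above the occupied one gives

$$e\mathcal P_0\ge\min_x d_x. \tag{4}$$

The demon can also steer the particle toward any positive probability distribution $\pi$. Put $j_{xy}=k_{xy}\min\{\pi_x,\pi_y,\sqrt{\pi_x\pi_y}/e\}$. When the particle is at $x$, set $U_y-U_x=\ln(k_{xy}\pi_x/j_{xy})\ge0$ for each neighbor $y$. The hopping rate is then $j_{xy}/\pi_x$, so $\pi$ is stationary. Each edge contributes $j_{xy}\ln(k_{xy}^2\pi_x\pi_y/j_{xy}^2)$ to the power. Therefore

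$$e\mathcal P_0\ge\sum_{\{x,y\}}2k_{xy}\sqrt{\pi_x\pi_y}\;\gamma(u_{xy}),\qquad \gamma(u)=\begin{cases}1,&u\le1,\\ ue^{1-u},&u\ge1,\end{cases} \tag{5}$$

where $u_{xy}=\frac12|\ln(\pi_x/\pi_y)|$. By continuity, $\pi$ may have zeros, and edges touching them contribute nothing.

Now delete any set of edges, possibly none. Let the remaining matrix have largest eigenvalue $\rho'>0$, a corresponding nonnegative unit eigenvector $\phi$, and largest escape rate $D$. Take $\pi_x=\phi_x^2$, and choose a remaining edge at random with probability $2k_{xy}\phi_x\phi_y/\rho'$. For the value of $u$ on that edge,

$$\rho'\langle\gamma(u)\rangle\le e\mathcal P_0,\qquad \rho'\langle\cosh u\rangle\le D. \tag{6}$$

The first inequality follows from (5). The second follows from $2\phi_x\phi_y\cosh u_{xy}=\phi_x^2+\phi_y^2$.

## 4. Prescient demons

A *path* is a time-ordered sequence of kicks whose edges form a walk on the network. Its *weight* is the sum of the kick energies. No hop absorbs more than the energy of its kick. Conversely, a prescient demon can realize any path with its full weight: it opens the next well at height $\xi$ for each chosen kick and otherwise keeps the empty wells closed.

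The best work is thus $L_t(x)$, the largest weight of a path from $x$ within $[0,t]$. Such optimal paths are familiar from directed polymers and last-passage percolation [7, 8].

### 4.1. Counting paths

Since $\langle e^{\xi/2}\rangle=2$, summing over paths with $\ell$ kicks gives

$$\langle e^{L_t(x)/2}\rangle\le\sum_{\ell\ge0}\frac{(2t)^\ell}{\ell!}(\mathbf K^\ell\mathbf 1)_x=(e^{2t\mathbf K}\mathbf 1)_x .$$

Jensen's inequality then implies

$$\mathcal P_\infty\le4\rho. \tag{7}$$

The same count applies to walks described by a nonnegative matrix that is not symmetric, with $\rho$ its spectral radius.

### 4.2. Networks that approach the bound

Let $\mathbf M$ be a finite, irreducible, nonnegative, nonzero matrix with $\mu_iM_{ij}=\mu_jM_{ji}$ for some $\mu_i>0$. Build a network with $\lceil N\mu_i\rceil$ wells in *class* $i$. Join distinct wells of classes $i$ and $j$ at the symmetric rate $M_{ij}/(N\mu_j)$. The total rate from a well of class $i$ to class $j$ tends to $M_{ij}$ as $N\to\infty$. We claim that

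$$\liminf_{N\to\infty}\mathcal P_\infty\ge4\rho(\mathbf M). \tag{8}$$

Fix a time $\tau$ and explore the wells reachable from a given start. With probability tending to 1, no kick before $\tau$ joins two wells that have already been reached. The exploration therefore converges in law to a branching random walk. In it, an individual of type $i$ lives forever and produces children of type $j$ at rate $M_{ij}$, each displaced upward by an independent $\xi$.

We use a theorem of Biggins [9]. Consider a supercritical branching random walk with finitely many types and a primitive mean matrix. Let $e^{\kappa(\theta)}$ be the Perron eigenvalue of its matrix of one-generation Laplace transforms, assumed finite for some $\theta>0$. Then, almost surely on survival, the maximal position divided by the generation number tends to $\inf_{\theta>0}\kappa(\theta)/\theta$.

Observed at integer times, our process has transform matrix $\exp[\mathbf M/(1-\theta)]$ for $\theta<1$. Its speed is therefore

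$$\inf_{0<\theta<1}\frac{\rho(\mathbf M)}{\theta(1-\theta)}=4\rho(\mathbf M).$$

Following the best path in successive windows of length $\tau$ gives $\mathcal P_\infty\ge\min_x\langle L_\tau(x)\rangle/\tau$. Fatou's lemma, applied first as $N\to\infty$ and then as $\tau\to\infty$, proves (8).

## 5. The gain from foresight

### 5.1. Equal escape rates

If every $d_x=d$, then (3) with $\psi=0$ and (4) give $\mathcal P_0=d/e$. Accepting every available kick shows that $\mathcal P_\infty\ge d$, and (7) gives $\mathcal P_\infty\le4d$. Thus

$$\boxed{\,e\le\mathcal P_\infty/\mathcal P_0\le4e\approx10.9\,} \tag{9}$$

Two wells attain the lower limit. Large complete graphs approach the upper limit, by (8) with a single class. Knowing the energy of a kick is worth a factor of $e$, and planning the route is worth up to another factor of 4.

### 5.2. Unequal escape rates

Let $u_*\approx2.053$ be the unique root greater than 1 of $e^{u-1}-u=(u-1)\tanh(u/2)$, and put

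$$s_*=\frac{1-\gamma(u_*)}{\cosh u_*-1}\approx0.096,\qquad R_*=\frac{\cosh u_*}{\gamma(u_*)}\approx5.53 .$$

**Theorem 1.** *For every $R\ge1$, the supremum of the gain over networks with $\max_xd_x\le R\min_xd_x$ is*

$$\boxed{\,G(R)=\begin{cases}4e\,\dfrac{1+s_*R}{1+s_*},&R\le R_*,\\[8pt] 4e^u/u,&R\ge R_*,\end{cases}\,} \tag{10}$$

*where, in the second case, $u\ge u_*$ solves $e^{u-1}\cosh u=Ru$. In particular, $G(R)\sim8\sqrt{eR/\ln R}$ as $R\to\infty$.*

*Upper bound.* Let $h$ be the lower convex envelope of the curve $(\cosh u,\gamma(u))$, $u\ge0$. Appendix A shows that $h$ is decreasing and that the solution of $m=h(Rm)$ satisfies $G(R)=4e/m$.

Apply (6) to the whole network. Since (4) gives $D\le Re\mathcal P_0$, we have

$$\frac{e\mathcal P_0}{\rho}\ge\max\left\{\langle\gamma(u)\rangle,\ \frac{\langle\cosh u\rangle}{R}\right\}.$$

If the second entry is less than $m$, Jensen's inequality bounds the first below by $h(\langle\cosh u\rangle)\ge h(Rm)=m$. Hence $e\mathcal P_0\ge m\rho$, and (7) bounds the gain by $4e/m$.

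*Sharpness.* The case $R=1$ is (9). For $R>1$ we have $m<1$, and Appendix A gives $u\ge u_*$ and $0<\lambda\le1$ with

$$Rm=1-\lambda+\lambda\cosh u,\qquad m=1-\lambda+\lambda\gamma(u).$$

We build a network of geometrically growing layers, modeled on the trees that are extremal for eigenvalue bounds on sparse graphs [10]. Take classes $1,\dots,J+1$, with $J\ge2$ and the following nonzero entries:

$$M_{ii}=1-\lambda,\quad M_{i,i+1}=\tfrac12\lambda e^{u}\quad(i\le J),\qquad M_{i+1,i}=\tfrac12\lambda e^{-u}\quad(i<J),$$

$$M_{J+1,J}=\epsilon,\qquad M_{J+1,J+1}=m.$$

The matrix is tridiagonal, so suitable $\mu_i$ exist. Its row sums are $1-\lambda+\lambda e^u/2\ge1$ for the first class, $Rm$ for classes $2,\dots,J$, and $m+\epsilon$ for the last. For small $\epsilon>0$, all lie in $(m,Rm]$. For large $N$, the escape rates therefore differ by a factor less than $R$.

In (3), give class $i$ the value $\psi_i=-(2u-1)i$. In the limit $N\to\infty$, each class $i\le J$ contributes at most

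$$\frac{1-\lambda}{e}+\frac\lambda2\left[e^ue^{-2u}+e^{-u}(2u-1)\right]=\frac me .$$

The last class contributes $m/e+\epsilon(2u-1)$. On the other hand, the first $J$ classes alone show that

$$\rho(\mathbf M)\ge1-\lambda+\lambda\cos\frac{\pi}{J+1}.$$

Use (8), and then let $\epsilon\to0$ and $J\to\infty$. The gain approaches $4e/m$. ∎

### 5.3. A fixed number of wells

Why can the gain be unbounded? Consider a star with $n-1$ leaves and unit rates. A causal demon that sends the particle to a leaf must wait a time of order 1 for its return, since (1) caps the downhill rate. Indeed, taking $\psi=\ln(n-1)$ at the center and $\psi=0$ on the leaves in (3) gives

$$\mathcal P_0\le\ln(n-1)\qquad(n\ge4). \tag{11}$$

A prescient demon instead picks a leaf that is about to be kicked twice. As in the birthday problem, one turns up in a time of order $n^{-1/2}$.

To describe the limit, scatter intervals $(s,s')$, $s<s'$, as a Poisson process of intensity $ds\,ds'$. Give each an independent weight distributed as the sum of two kick energies. Let $\Lambda_t$ be the largest total weight of disjoint intervals inside $[0,t]$. By superadditivity, $C_*=\lim_{t\to\infty}\langle\Lambda_t\rangle/t$ exists.

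**Theorem 2.** *As $n\to\infty$, the supremum of the gain over all networks with $n$ wells is*

$$\boxed{\,(C_*+o(1))\,\frac{\sqrt n}{\ln n},\qquad \sqrt{8/\pi}\le C_*\le\sqrt6\,.} \tag{12}$$

*The star with equal rates attains this value asymptotically.*

The proof, in Appendix B, shows that any network can be reduced to a star with a negligible loss of prescient power.

## 6. Phase transition for incomplete forecasts

Suppose now that each kick is *announced* independently with probability $p$. The demon knows the time, edge and energy of every announced kick from the start, and it also observes the entire past. Let $\mathcal P(p,n)$ be its maximum power on the complete graph with $k_{xy}=1/(n-1)$.

One strategy is pure feedforward: follow the best path made of announced kicks and block all others. Given the initial well, this needs no measurements. By (7) and (8), its power tends to $4p$ as $n\to\infty$. One might expect that harvesting some unannounced kicks would always improve on it. In the limit, it need not.

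**Theorem 3.** *There is a number $p_{\rm c}$, with $1/(1+3e)\le p_{\rm c}\le\frac12$, such that*

$$\lim_{n\to\infty}\mathcal P(p,n)=4p\quad(p>p_{\rm c}),\qquad \limsup_{n\to\infty}\mathcal P(p,n)>4p\quad(0<p<p_{\rm c}).$$

*Moreover, for every $n$ and every $p\ge\frac12$,*

$$\boxed{\,\mathcal P(p,n)\le4p+\frac{p}{n-1}\,.} \tag{13}$$

Appendix C proves (13) and shows that $\mathcal P(p,n)/p$ is nonincreasing in $p$. Feedforward gives $\liminf_n\mathcal P(p,n)/p\ge4$. We may thus define $p_{\rm c}$ as the infimum of those $p$ for which $\limsup_n\mathcal P(p,n)/p=4$, and (13) gives $p_{\rm c}\le\frac12$.

For the lower bound on $p_{\rm c}$, accept every available announced kick at full energy, and otherwise keep the empty wells at height 1. The power is $p+(1-p)/e$, which exceeds $4p$ when $p<1/(1+3e)$. This proves the theorem.

Intuitively, an unannounced hop takes the particle off a carefully chosen route. When the forecast is good enough, the route is worth more than the hop. In the transitions of [1, 11], a reliable present observation makes past ones irrelevant to the state estimate. Here, enough knowledge of the future makes the present observation irrelevant to the power.

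## 7. Discussion

The power $1/e$ found in [1] cannot be raised by any causal scheme, and complete foresight raises it to exactly 1. On networks with equal escape rates, foresight never multiplies the power by more than $4e$. Larger gains require unequal escape rates, and (10) gives the precise tradeoff.

Two assumptions deserve emphasis. First, the causal power depends only on the rates (1), whereas the prescient power also depends on how the noise is represented. Our results concern kicks that do not depend on the landscape and that succeed whenever their energy suffices. Second, a forecast is a correlation with the bath and hence a thermodynamic resource. We have bounded its benefit without counting its cost.

We have not found the exact value of $p_{\rm c}$ or a closed form for $C_*$. It would also be interesting to know whether the transition survives when the announced energies are themselves noisy.

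## Appendix A. The convex envelope

The curve $(\cosh u,\gamma(u))$ has slope $-s(u)$, where $s=0$ for $u\le1$ and

$$s(u)=\frac{2e(u-1)}{e^{2u}-1}\qquad(u>1).$$

For $u>1$, we have $(\ln s)''=-(u-1)^{-2}+\sinh^{-2}u<0$. Hence $s$ rises and then falls to zero, and the curve is first concave and then convex.

The function $1-\gamma(u)-s(u)(\cosh u-1)$ vanishes at $u=1$, has derivative $-s'(u)(\cosh u-1)$, and tends to 1. It therefore has exactly one root greater than 1, which is $u_*$. At this root, the tangent to the curve passes through $(1,1)$.

The envelope $h$ thus consists of the chord $h(x)=1-s_*(x-1)$ up to $x=\cosh u_*$, followed by the curve itself. It is strictly decreasing. On the chord, $m=h(Rm)$ gives $m=(1+s_*)/(1+s_*R)$. On the curve, it gives $m=\gamma(u)$ with $R=\cosh u/\gamma(u)$. These are the two cases of (10). In both, $(Rm,m)$ is a convex combination of $(1,1)$ and one point of the curve with $u\ge u_*$.

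For large $R$, the relation $R\sim e^{2u}/(2eu)$ gives $u\sim\frac12\ln R$ and the stated asymptotics.

## Appendix B. Proof of Theorem 2

### B.1. Bounds on $C_*$

Repeatedly choose the available interval that ends first, as in [12]. The time to its end exceeds $s$ with probability $e^{-s^2/2}$ and so has mean $\sqrt{\pi/2}$. Its mean weight is 2. Hence $C_*\ge\sqrt{8/\pi}$.

For the upper bound, put $\Delta_s=\Lambda_t-\Lambda_s$ and

$$A=\int_0^te^{-\Delta_s}\,ds,\qquad B=\int_0^t\Delta_se^{-\Delta_s}\,ds .$$

Weights have density $we^{-w}$, so $\Lambda_t$ makes jumps of size $j$ with rate density $(jA+B)e^{-j}$. Thus $d\langle\Lambda_t\rangle/dt=\langle2A+B\rangle$. A jump sends $(A,B)$ to $e^{-j}(A,B+jA)$. Between jumps, $\dot A=1$ and $\dot B=0$. Integrating over $j$ gives

$$\frac{d\langle A\rangle}{dt}=1-\left\langle\tfrac34A^2+\tfrac12AB\right\rangle,\qquad\frac{d\langle B\rangle}{dt}=\left\langle\tfrac14A^2-\tfrac12AB-\tfrac12B^2\right\rangle .$$

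Consequently,

$$\frac{d}{dt}\langle6A+2B\rangle=6-\langle(2A+B)^2\rangle .$$

Since $A$ and $B$ are nonnegative and start at zero, the time average of $\langle(2A+B)^2\rangle$ is at most 6. The Cauchy–Schwarz inequality gives $C_*\le\sqrt6$.

### B.2. Stars

Consider a star with leaf rates $r_y$, and write $\|r\|^2=\sum_yr_y^2$. An *excursion* is a pair of kicks on the same edge. It occupies the interval between them and has their total weight. Let $\Lambda^r_t$ be the largest weight of disjoint excursions inside $[0,t]$. We claim that

$$\limsup_{t\to\infty}\frac{\langle\Lambda_t^r\rangle}{t}=(C_*+o(1))\|r\|\qquad\text{as }\frac{\max_yr_y}{\|r\|}\to0. \tag{B.1}$$

Rescale time so that $\|r\|=1$, and fix a window of length $\tau$. The probability that some edge receives three kicks is at most $\tau^3\sum_yr_y^3/6$, which tends to zero. Different edges are independent, so the excursions converge in law to the Poisson intervals of section 5.3. Counting families of disjoint excursions gives

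$$\langle e^{\Lambda_\tau^r/2}\rangle\le\sum_{\ell\ge0}\frac{4^\ell\tau^{2\ell}}{(2\ell)!}=\cosh2\tau .$$

The variables $\Lambda^r_\tau$ are therefore uniformly integrable, and $\langle\Lambda_\tau^r\rangle\to\langle\Lambda_\tau\rangle$. Concatenating windows and letting $\tau\to\infty$ proves the lower bound in (B.1).

For the upper bound, we must include excursions that cross window boundaries. Fix $\eta>0$ and a boundary. Let $Y$ be the positive part of the largest value of $\text{weight}-\eta\cdot\text{length}$ among excursions crossing it. Then

$$\langle e^{Y/2}\rangle\le1+4\int_0^\infty s\,e^{-\eta s/2}\,ds=1+16/\eta^2 .$$

In a disjoint family, at most one excursion crosses each boundary, and the total length is at most $t$. The left side of (B.1) is thus at most

$$\eta+\frac{\langle\Lambda_\tau^r\rangle+2\ln(1+16/\eta^2)}{\tau}.$$

Let $\max_y r_y\to0$, then $\tau\to\infty$, then $\eta\to0$. This proves (B.1). With (11), it shows that the star with unit rates has gain at least $(C_*-o(1))\sqrt n/\ln n$.

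### B.3. Reduction to a star

Take any network with $n$ wells, and rescale time so that $\mathcal P_0=\ln n$. Fix $0<\epsilon<1/10$. All error terms below are uniform over networks.

*Hubs and leaves.* Applying (5) with $\pi$ uniform on the ends of one edge, and then uniform on all wells, gives

$$k_{xy}\le e\ln n,\qquad\sum_xd_x\le en\ln n .$$

Call $x$ a *hub* if $d_x>n^{1-\epsilon}$ and a *leaf* otherwise. The set $H$ of hubs has size at most $n^{\epsilon+o(1)}$. The total rate $r_y$ from a leaf $y$ to the hubs is therefore at most $n^{\epsilon+o(1)}$. The total rate $k_H$ of all hub–hub edges is at most $n^{2\epsilon+o(1)}$.

Let $\mathbf K_L$ be the matrix of leaf–leaf rates and $\rho_L$ its largest eigenvalue. Since $\gamma(u)\cosh u\ge1$, the Cauchy–Schwarz inequality and (6) give

$$\rho_L^2\le e\mathcal P_0\,n^{1-\epsilon}=n^{1-\epsilon+o(1)}.$$

If there are no hubs, (7) already gives $\mathcal P_\infty=o(\sqrt n)$. Assume from now on that there are hubs.

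*The hub–leaf rates.* We claim that

$$\|r\|\le(1+O(\epsilon)+o(1))\sqrt n. \tag{B.2}$$

We may assume $\|r\|^2\ge n$. Then $S=\sum_yr_y\ge n/\max_yr_y\ge n^{1-\epsilon-o(1)}$. In (5), give each hub probability $\epsilon/|H|$ and each leaf probability $\pi_y=(1-\epsilon)r_y/S$. The ratio of a hub's probability to a leaf's is at least $n^{1-3\epsilon-o(1)}$. A hub–leaf edge $\{x,y\}$ therefore contributes $k_{xy}\pi_y\ln(\pi_x/\pi_y)$ to the power, and

$$\ln n=\mathcal P_0\ge(1-\epsilon)(1-3\epsilon-o(1))\,\frac{\|r\|^2}{S}\,\ln n .$$

The inequality $S\le\sqrt n\,\|r\|$ proves (B.2).

*Splitting a path.* Merge all hubs into a single center, turning hub–hub edges into loops. Every original path remains a path. Split it into its two-kick trips, center–leaf–center, and the remainder.

The two-kick trips are disjoint excursions in a star with rates $r_y$. If necessary, add leaves of rate 1 until $\|r\|\ge\sqrt n$, which can only increase the optimal weight. By (B.1) and (B.2), these trips contribute a power of at most $(C_*+O(\epsilon)+o(1))\sqrt n$.

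The remainder is a path that never returns to the center immediately after leaving it. To count such paths, use one state for the center and two copies of each leaf. The first copy means "just entered from the center," and the second covers all other cases. The walks are described by

$$\widetilde{\mathbf K}=\begin{pmatrix}k_H&r^{\mathsf T}&0\\0&0&\mathbf K_L\\ r&0&\mathbf K_L\end{pmatrix}.$$

Conjugate by the block-diagonal matrix $\mathrm{diag}(1,\zeta,\zeta^{-1})$, with $\zeta=n^{-\epsilon/6}$. Adding the norms of the blocks gives

$$\rho(\widetilde{\mathbf K})\le k_H+\rho_L+2\zeta\|r\|+\zeta^{-2}\rho_L=o(\sqrt n).$$

By section 4.1, the remainder contributes a power $o(\sqrt n)$. Hence $\mathcal P_\infty\le(C_*+O(\epsilon)+o(1))\sqrt n$. Dividing by $\mathcal P_0=\ln n$ and letting $\epsilon\to0$ completes the proof. ∎

## Appendix C. Calculation for incomplete forecasts

### C.1. The value of a well

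Fix a final time $t$ and condition on the announced kicks. Define $V_x(s)$ backward from $V_x(t)=0$. Between announced kicks, let

$$-\dot V_x=\frac{1-p}{n-1}\sum_{y\ne x}f(V_y-V_x). \tag{C.1}$$

On passing backward through an announced kick on $\{x,y\}$, make the replacement

$$(V_x,V_y)\mapsto\big(\max\{V_x,V_y+\xi\},\ \max\{V_y,V_x+\xi\}\big). \tag{C.2}$$

By (2), the work so far plus the value $V$ of the occupied well is a supermartingale for every demon. It is a martingale for the demon that makes the maximizing choices in (2) and (C.2). The optimal mean work from $x$ is therefore $\langle V_x(0)\rangle$.

Rescale time so that the announced kicks arrive at total rate 1 per well. The factor $1-p$ in (C.1) becomes $(1-p)/p$. Because $f$ is nonnegative and increasing, the comparison principle for cooperative differential equations shows that $V$ increases with this factor. The map (C.2) also preserves order. Hence $\mathcal P(p,n)/p$ is nonincreasing in $p$.

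### C.2. An exponential moment

Return to the original units and let $p\ge\frac12$. In reversed time, $V$ is a Markov process, with generator $\mathcal L$. Put $z_x=e^{V_x/2}$ and $Z=\sum_xz_x$. Exponential moments of this kind are also used to study the transition between pushed and pulled fronts [13].

Consider a pair with $\delta=V_x-V_y\ge0$. An announced kick increases $z_y$ by $2z_x-z_y$ on average, and it increases $z_x$ by $e^{-\delta}z_x$ on average. The pair's contribution to $\mathcal LZ$ from (C.1) is $(1-p)/(n-1)$ times

$$\tfrac12\left[z_yf(\delta)+z_xf(-\delta)\right]\le\tfrac12\left[(1+\delta)z_y+e^{-\delta}z_x\right].$$

Adding these terms and using $1-p\le p$, we find

$$\mathcal LZ\le\frac p{n-1}\sum_{\{x,y\}}\left[2(z_x+z_y)-\sqrt{z_xz_y}\;Q(V_x-V_y)\right], \tag{C.3}$$

where

$$Q(\delta)=\tfrac12(5-|\delta|)\,e^{-|\delta|/4}-\tfrac32e^{-3|\delta|/4}.$$

Although $Q$ takes negative values, its Fourier transform does not. With $a=\omega^2+\frac1{16}$,

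$$\int_{-\infty}^\infty Q(\delta)e^{i\omega\delta}\,d\delta=\frac{9}{4a}-\frac1{8a^2}-\frac{9}{4(a+\frac12)}=\frac{\omega^2}{a^2(a+\frac12)}\ge0 .$$

Thus $Q$ is positive semidefinite, and $\sum_{x,y}\sqrt{z_xz_y}\,Q(V_x-V_y)\ge0$. Since $Q(0)=1$, the sum over unordered pairs of distinct wells is at least $-Z/2$. Equation (C.3) becomes

$$\mathcal LZ\le p\left[2+\frac1{2(n-1)}\right]Z .$$

At the final time, $Z=n$. Gronwall's and Jensen's inequalities now give

$$\langle V_x(0)\rangle\le2\ln n+\left[4p+\frac{p}{n-1}\right]t,$$

which proves (13). ∎
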